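\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\hFDP}{\widehat{\mathrm{FDP}}}
\newcommand{\sign}{\mathrm{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of False Discovery Rate Control for Gaussian Mirrors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting the relevant predictors of a linear model under a bound on the false discovery rate (FDR) is a basic task. The main theorem of Xing, Zhao and Liu states that their Gaussian Mirror method meets this bound asymptotically. We give a short proof, based on the fact that a few randomly sampled null statistics are almost independent, so that their signs form a simple random walk. It needs neither maximal correlation nor a uniform law of large numbers, and it gives a finite-sample bound for every least-squares design. A separate argument covers the Lasso variant of the theorem. We make explicit some conditions that the original proofs use tacitly, and show by examples that the conclusions fail without them.
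\end{abstract}

\section{Introduction}

Linear regression is often used to decide which of many predictors affect a response. In the model
\[
y=X\beta+\epsilon,\qquad X\in\mathbb{R}^{n\times p},\qquad \epsilon\sim N(0,\sigma^2I_n),
\]
this amounts to testing the $p$ hypotheses $\beta_j=0$ together. If a rule selects $R$ variables, of which $V$ have $\beta_j=0$, its false discovery proportion (FDP) is $V/(R\vee1)$. The expectation of the FDP is the false discovery rate of \citet{BH}.

\citet{BC} controlled the FDR with knockoff statistics, whose signs under the null are independent coin flips. Large negative statistics can then be used to count the false positives. \citet{XZL}, henceforth XZL, used the same count in their Gaussian Mirror (GM) method, which perturbs one predictor at a time. Each null GM statistic is symmetric, but the signs are dependent. The main theorem of XZL, their Theorem 4, states that the GM method with ordinary least squares (OLS) at level $q$ nevertheless has $\FDR\le q+o(1)$. Their Theorem 5 is a variant for the Lasso.

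The proofs known to us follow the route of \citet{STS}. XZL bound the covariances of tail indicators by Gaussian maximal correlation, deduce uniform convergence of three empirical distribution functions, confine the cutoff to a bounded interval, and pass to the limit in ratios. \citet{DLXLa,DLXLb} developed this approach for data splitting and generalized linear models. \citet{FGLX} gave a short version of the last step, with uniform convergence and localization of the cutoff as hypotheses. Another line of work compares the statistics with exact knockoffs, through Kullback--Leibler divergence \citep{BCS} or through total variation and conditional sign odds \citep{Z}. Under the assumptions of XZL, however, the full vector of null signs can be far from independent.

In this paper, we make the comparison for only $k$ randomly chosen nulls. The error of the GM count is a supremum of sums, so it is bounded, after normalization, by its average over such subsets. On a typical subset the statistics are nearly independent, and the error is the maximum of a random walk with $k$ steps. This one step replaces the covariance and uniform convergence arguments, and no limit of ratios is needed. Averaging over subsets is a classical device \citep{H,P}, and the coin-flip picture is that of \citet{BC}. We have not seen them combined for this purpose. Our measure of dependence, the mean squared correlation, also governs the empirical distribution of correlated normal variables \citep{AS}.

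The rest of the paper has five sections. Sections \ref{sec:ols} and \ref{sec:lasso} describe the GM statistics for OLS and for the Lasso. Section \ref{sec:theory} states the theorems and compares their hypotheses with those of XZL, and Section \ref{sec:disc} is a brief discussion. The Appendix contains the proofs and examples. Its first three proofs form the complete proof of the main theorem.

\smallskip
{\bf Notations:} Let $\cS_0=\{j:\beta_j=0\}$ and $\cS_1=\cS_0^c$, with sizes $p_0,p_1\ge1$. The $j$-th column of $X$ is $x_j$, and $X_{-j}$ consists of the other columns. We write $P$, $P_{-j}$ and $P_S$ for the projections onto the column spaces of $X$, $X_{-j}$ and $X_S$. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$. The vectors $z_j\sim N(0,I_n)$ are independent of each other and of the data.

\section{Gaussian Mirrors for OLS}\label{sec:ols}

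\subsection{The selection rule}

Let $X$ be fixed, with rank $p<n$.

\begin{definition}[XZL]\label{def:ols}
Put $c_j=\|(I-P_{-j})x_j\|/\|(I-P_{-j})z_j\|$. Let $\hat\beta_j^+$ and $\hat\beta_j^-$ be the first two OLS coefficients of $y$ on $(x_j+c_jz_j,\ x_j-c_jz_j,\ X_{-j})$. The mirror statistic is
\[
M_j=|\hat\beta_j^++\hat\beta_j^-|-|\hat\beta_j^+-\hat\beta_j^-|
=2\,\sign(\hat\beta_j^+\hat\beta_j^-)\min(|\hat\beta_j^+|,|\hat\beta_j^-|).
\]
\end{definition}

The second form is noted by \citet{DLXLa}. For $t>0$, let
\begin{gather*}
R(t)=\#\{j:M_j\ge t\},\quad V^\pm(t)=\#\{j\in\cS_0:\pm M_j\ge t\},\quad W(t)=\#\{j\in\cS_1:M_j\le-t\},\\
\FDP(t)=\frac{V^+(t)}{R(t)\vee1},\qquad \hFDP(t)=\frac{V^-(t)+W(t)}{R(t)\vee1}.
\end{gather*}
Given $q\in(0,1)$, the cutoff $\tau_q$ is the smallest nonzero $|M_j|$ at which $\hFDP\le q$, or $\infty$ if there is none. The method selects $\{j:M_j\ge\tau_q\}$, so $R=R(\tau_q)$ and $V=V^+(\tau_q)$. By construction, $R\ge R(t)$ whenever $\hFDP(t)\le q$. Also $V^-(\tau_q)\le qR$ when $R>0$, and so
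\begin{equation}\label{eq:D}
V\le qR+D,\qquad\text{where } D=\sup_{t>0}\{V^+(t)-V^-(t)\}\ge0.
\end{equation}

\subsection{Small sets of null statistics}

Let $\Omega=(X^\top X)^{-1}$, and let $\rho_{ij}=\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$ be the correlations of the OLS coefficients.

\begin{lemma}\label{lem:tv}
Each $M_j$ with $j\in\cS_0$ is symmetric about zero. For every $J\subset\cS_0$, the total variation distance $\Delta_J$ between the law of $(M_j)_{j\in J}$ and the product of its marginals satisfies
\[
\Delta_J^2\le4\sum_{i,j\in J,\ i\ne j}\Big(\rho_{ij}^2+\frac1{n-p}\Big).
\]
\end{lemma}

The symmetry is due to XZL, and we reprove it. The bound holds because $M_j$ depends on the noise only through its projection onto a plane, and these planes are nearly orthogonal.

\section{Gaussian Mirrors for the Lasso}\label{sec:lasso}

This section is needed only for Theorem \ref{thm:lasso}. Here $X$ may be random, independent of $\epsilon$. We rescale so that $\sigma=1$ and the columns are centered with unit length. We take them in general position, so that the Lasso solution is unique and its active columns are linearly independent \citep{T}. With $\ell=\sqrt{\log p}$, the penalty fixed in Lemma 5 of XZL corresponds to
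\[
\tilde\beta=\arg\min_b\ \|y-Xb\|^2+4\ell\|b\|_1 .
\]
Let $\hS$ and $\hat s$ be the support and signs of $\tilde\beta$, and write $\cE=(X,\hS,\hat s)$. In the Lasso setting, $\Omega$ denotes $(X_S^\top X_S)^{-1}$. By the optimality conditions, $(\hS,\hat s)=(S,s)$ exactly when
\begin{equation}\label{eq:kkt}
\sign\{\Omega(X_S^\top y-2\ell s)\}=s,\qquad
\big\|X_{-S}^\top\{(I-P_S)y+2\ell X_S\Omega s\}\big\|_\infty\le2\ell,
\end{equation}
and then the vector in the first braces is $\tilde\beta_S$. For a unit vector $w$, let $[a,b]$ be the range of $w^\top y$ as $y$ moves in direction $w$ subject to \eqref{eq:kkt}. The pivot of \citet{LSST}, on the normal scale, is
\[
T(w)=\Phi^{-1}\left\{\frac{\Phi(w^\top y)-\Phi(a)}{\Phi(b)-\Phi(a)}\right\}.
\]

\begin{definition}[XZL]\label{def:lasso}
For $j\in\hS$, let $u_j$ and $v_j$ be the unit vectors along $(I-P_{\hS\setminus\{j\}})x_j$ and $(I-P_{\hS})z_j$. The mirror statistic is $M_j=A_j-B_j$, where $A_j=|T(u_j)|$ and $B_j=|T(v_j)|$.
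\end{definition}

Here $u_j^\top y$ and $v_j^\top y$ are the sum and difference of the mirror coefficients, standardized as the pivot requires. The selection rule is unchanged, with all counts taken over $\hS$.

Let $\gamma$ be the law of $|N(0,1)|$. Conditionally on $\cE$, on the event $\cS_1\subset\hS$, three facts hold.
\begin{itemize}
\item[(P1)] Every $B_j$, and every null $A_j$, has law $\gamma$. Indeed, the direction $w$ concerned is orthogonal to $X\beta$. Given $w$ and the part of $y$ orthogonal to it, $w^\top y$ is thus a standard normal truncated to $[a,b]$.
\item[(P2)] The $A_j$ are functions of $P_{\hS}y$, and $B_j$ is a function of $(I-P_{\hS})y$ and $z_j$. The two projections are independent, because \eqref{eq:kkt} constrains them separately.
\item[(P3)] Given also $y$, the $B_j$ are i.i.d., because the $z_j$ are.
\end{itemize}

\begin{assumption}\label{as:lasso}
(a) There is a constant $\phi_0>0$ such that $\min_{j\in\cS_1}|\beta_j|>64p_1\ell/\phi_0^2$ and, with probability tending to one, $\|h_{\cS_1}\|_1^2\le p_1\|Xh\|^2/\phi_0^2$ whenever $\|h_{\cS_0}\|_1\le7\|h_{\cS_1}\|_1$.

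(b) For every constant $L$, $\max_{|S|\le Lp_1}\|(X_S^\top X_S)^{-1}\|=O_p(p_1^{1/4})$.
\end{assumption}

Part (a) is Assumption 1 of XZL, with their unspecified cone constant set to 7. Their Assumption 2(b) asks for $p_1=o(n)$, polynomial growth of $p$, and population eigenvalues bounded away from $0$ and $\infty$. It names no distribution for the rows. Their proof uses it through constant bounds on sparse sample eigenvalues, and those bounds imply our part (b). For Gaussian rows, we derive (b) directly from their assumption in the Appendix.

\begin{lemma}\label{lem:signal}
Under Assumption \ref{as:lasso}, $\Pr(\cS_1\subset\hS)\to1$ as $p\to\infty$. If also $p_1\to\infty$ and $\Pr(|\hS|\le Lp_1)\to1$ for a constant $L$, then for each fixed $t$, all but $o_p(p_1)$ of the $j\in\cS_1$ have $M_j\ge t$.
\end{lemma}

\section{Theoretical Properties of the Selection Rule}\label{sec:theory}

We begin with a bound that needs no assumption on the correlations or the signals.

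\begin{theorem}\label{thm:finite}
For the statistics of Definition \ref{def:ols}, let
\[
\delta^2=\frac1{p_0^2}\sum_{i,j\in\cS_0}\rho_{ij}^2+\frac1{n-p}.
\]
Then $\E D\le5p_0\delta^{1/3}$. Consequently, for every $r>0$,
\[
\FDR\le q+\Pr(0<R<r)+5p_0\delta^{1/3}/r .
\]
\end{theorem}

\begin{assumption}\label{as:ols}
There are constants $c\in(0,1)$, $C_1>0$ and $\alpha\in(0,2)$ such that $p=[cn]$ and $\sum_{i,j\in\cS_0}|\rho_{ij}|\le C_1p_0^\alpha$.
\end{assumption}

Under this assumption $p_0\delta^{1/3}=O(p^\theta)$, where $\theta=\{4+\max(\alpha,1)\}/6<1$. Hence $\FDR\le q+o(1)$ whenever $R/p^\theta\to\infty$ in probability. The other hypotheses of the main theorem serve only to make $R$ large. Following XZL, let
\[
G_0(t)=\lim_p\frac1{p_0}\sum_{j\in\cS_0}\Pr(M_j\le-t),\qquad t\in\mathbb{R},
\]
and let $\FDP^\infty(t)$ denote the nonrandom limit in probability of $\FDP(t)$.

\begin{theorem}[Theorem 4 of XZL]\label{thm:main}
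For the statistics of Definition \ref{def:ols}, suppose that Assumption \ref{as:ols} holds, $p_0\to\infty$, and $G_0$ exists and is continuous. If, for some $t>0$,
\begin{equation}\label{eq:feas}
\Pr\{\hFDP(t)\le q\}\to1,
\end{equation}
then $\FDR\le q+o(1)$. Condition \eqref{eq:feas} holds if $\FDP^\infty(t)<q$ and $W(t)=o_p(R(t))$.
\end{theorem}

These are the hypotheses used in the proof of XZL. Their printed statement differs in three places, and is false if read literally.
\begin{enumerate}
\item Their Assumption 2(a) is printed with $(X_{\cS_0}^\top X_{\cS_0})^{-1}$. The proof of their Lemma 6 applies it to the correlations of the OLS coefficients, that is, to $\Omega$. The printed matrix does not suffice (Example 1).
\item Continuity of $G_0$ is a hypothesis of their Lemma 8, whose proof also takes $p_0\to\infty$. Their theorem invokes that lemma without repeating these conditions. Continuity cannot simply be dropped (Example 2).
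\item Their proof infers $\tau_q\le t$ from $\FDP^\infty(t)<q$. This reads the hypothesis as \eqref{eq:feas} and ignores $W(t)$. The condition on the true FDP alone does not suffice (Example 3).
\end{enumerate}

For the Lasso we need one more fact. For laws $\mu,\nu$ on $[0,\infty)$, let $K_t(\mu,\nu)=\Pr(A-B\ge t)$, where $A\sim\mu$ and $B\sim\nu$ are independent. Put $G(t)=K_t(\gamma,\gamma)$.

\begin{lemma}\label{lem:id}
If $\mu$ has finite mean and $K_t(\mu,\gamma)=K_t(\gamma,\nu)=G(t)$ for all $t>0$, then $\mu=\nu=\gamma$.
\end{lemma}

\begin{theorem}[Theorem 5 of XZL]\label{thm:lasso}
For the statistics of Definition \ref{def:lasso}, suppose that Assumption \ref{as:lasso} holds, that the pointwise limit $\FDP^\infty$ exists on $(0,\infty)$, and that $\FDP^\infty(t_0)<q$ for some $t_0>0$. Then $\FDR\le q+o(1)$ as $p\to\infty$.
\end{theorem}

XZL presuppose this limit when they define $\FDP^\infty$, and \citet[Proposition 3.4]{DLXLb} list its existence as a hypothesis of their analogous result. Our proof relies on it. Example 4 shows that it does not follow from the other assumptions, and that the conclusion can fail without it.

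\section{Discussion}\label{sec:disc}

The main theorem reduces to two facts: a few null statistics are nearly independent, and a random walk of length $k$ rises by at most $\sqrt k$ on average. Theorem \ref{thm:finite} does not depend on the scale of the statistics. It therefore also covers well-conditioned designs with $\|x_j\|^2=n$ and fixed $\sigma$, where the null statistics shrink to zero and $G_0$ is discontinuous. Its proof applies unchanged to any statistic that is an odd function of $\hat\beta_j^-$ for fixed $\hat\beta_j^+$, such as the signed maximum. We have not optimized the exponent $1/3$. The Lasso argument is longer and gives no rate. Like the theory of XZL, it concerns a fixed penalty rather than a cross-validated one.

\section{Appendix}

\subsection{Proofs for OLS}

{\noindent\bf Proof of Lemma \ref{lem:tv}.}
Let $u_j$ and $v_j$ be the unit vectors along $(I-P_{-j})x_j$ and $(I-P)z_j$. Thus $u_j$ is the $j$-th column of $X\Omega$ divided by $\sqrt{\Omega_{jj}}$, and the $v_j$ are independent and uniform on the unit sphere of the residual space. Hence
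\[
u_i^\top u_j=\rho_{ij},\qquad u_i^\top v_j=0,\qquad \E(v_i^\top v_j)^2=\frac1{n-p}\quad(i\ne j).
\]
The vectors $r_j^\pm=(I-P_{-j})(x_j\pm c_jz_j)$ are the sum and difference of two vectors of equal length, so they are orthogonal. Since $I-P_{-j}=(I-P)+u_ju_j^\top$, they span the same plane as $u_j,v_j$. For null $j$ they are also orthogonal to $X\beta$. Therefore
\[
\hat\beta_j^\pm=\frac{y^\top r_j^\pm}{\|r_j^\pm\|^2}=\sigma_j^\pm\xi_j^\pm,\qquad
\text{where }\ \sigma_j^\pm=\frac{\sigma}{\|r_j^\pm\|},\quad \xi_j^\pm=\frac{\epsilon^\top r_j^\pm}{\sigma\|r_j^\pm\|}.
\]
Given the $z$'s, $\xi_j^+$ and $\xi_j^-$ are independent standard normals. Changing the sign of $\xi_j^-$ changes that of $M_j$, which proves the symmetry.

Given the $z$'s, the vector $(\xi_j^\pm)_{j\in J}$ is $N(0,\Gamma)$ for a Gram matrix $\Gamma$. Changing to the basis $u_j,v_j$ in each plane conjugates $\Gamma$ by an orthogonal matrix, so
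\[
\|\Gamma-I\|_F^2=\sum_{i,j\in J,\ i\ne j}\{\rho_{ij}^2+(v_i^\top v_j)^2\}.
\]
The total variation distance from $N(0,\Gamma)$ to $N(0,I)$ is at most $2\|\Gamma-I\|_F$. This is trivial if $\|\Gamma-I\|_F>1/2$. Otherwise the eigenvalues $\lambda_i$ of $\Gamma-I$ lie in $[-1/2,1/2]$, the Kullback--Leibler divergence is $\frac12\sum\{\lambda_i-\log(1+\lambda_i)\}\le\frac12\sum\lambda_i^2$, and Pinsker's inequality applies.

Replacing $\Gamma$ by $I$ preserves the law of each $M_j$. It also makes the $M_j$ independent, because $\sigma_j^\pm$ depends only on $z_j$. Thus $\Delta_J\le2\E\|\Gamma-I\|_F$, and Jensen's inequality finishes the proof. \qed

\medskip
{\noindent\bf Proof of Theorem \ref{thm:finite}.}
For a set $J\subset\cS_0$ of size $k$, let
\[
D_J=\sup_{t>0}\sum_{j\in J}\sign(M_j)\,1\{|M_j|\ge t\}\ \in[0,k].
\]
If the $M_j$, $j\in J$, were independent, their signs in order of decreasing $|M_j|$ would be independent fair coins. Then $D_J$ would be at most the maximum of a simple random walk $Y_0=0,Y_1,\dots,Y_k$. By the reflection principle, this maximum has mean at most $\E|Y_k|\le\sqrt k$. For the actual statistics, it follows that $\E D_J/k\le k^{-1/2}+\Delta_J$.

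Now average over all $J$ of size $k$. A supremum of averages is at most the average of the suprema, so $D/p_0$ is at most the average of $D_J/k$. Each pair $i\ne j$ lies in a fraction at most $k^2/p_0^2$ of the sets, so by Lemma \ref{lem:tv} the average of $\Delta_J^2$ is at most $4k^2\delta^2$. Hence
\[
\E D/p_0\le k^{-1/2}+2k\delta .
\]
If $\delta\le1$, take $k=\lceil\delta^{-2/3}\rceil$, which is at most $p_0$ because $\delta^2\ge1/p_0$. The right side is then at most $5\delta^{1/3}$. If $\delta>1$, use $D\le p_0$. Finally, by \eqref{eq:D}, the FDP is at most $q+D/r$ unless $0<R<r$. \qed

\medskip
{\noindent\bf Proof of Theorem \ref{thm:main}.}
Here $\delta\to0$, so we only need $R$ to be at least of order $p_0$. First, $G_0(t)>0$. Indeed, with $\sigma_j=\min(\sigma_j^+,\sigma_j^-)$, every null $j$ and every $x>0$ satisfy
\[
2\bar\Phi\{x/(2\sigma_j)\}^2\le\Pr(M_j\le-x\mid z_j)\le\bar\Phi\{x/(2\sigma_j)\}.
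\]
If $G_0(t)=0$, the lower bound forces $\sigma_j\to0$ in probability for a uniformly chosen null $j$. The upper bound then gives $G_0=0$ on $(0,\infty)$, which contradicts continuity and $G_0(0)=1/2$.

Lemma \ref{lem:tv} for pairs gives $\mathrm{Var}\{V^\pm(t)/p_0\}\le3\delta$, so $V^\pm(t)/p_0\to G_0(t)$ in probability. By \eqref{eq:feas}, $R\ge V^+(t)\ge p_0G_0(t)/2$ with probability tending to one. Apply Theorem \ref{thm:finite} with $r=p_0G_0(t)/2$. The last claim holds because $\hFDP(t)-\FDP(t)=\{W(t)+o_p(p_0)\}/\{R(t)\vee1\}$ and $R(t)\ge V^+(t)$. \qed

\subsection{Proofs for the Lasso}

{\noindent\bf Proof of Lemma \ref{lem:signal}.}
The event $\cT=\{\|X^\top\epsilon\|_\infty\le3\ell/2\}$ has probability at least $1-2p^{-1/8}$. As in \citet{BG}, compare the objective at $\tilde\beta$ and at $\beta$. On $\cT$, the error $h=\tilde\beta-\beta$ satisfies $\|Xh\|^2+\ell\|h_{\cS_0}\|_1\le7\ell\|h_{\cS_1}\|_1$. Assumption \ref{as:lasso}(a) gives $\|h_{\cS_1}\|_1\le7p_1\ell/\phi_0^2$, and hence $\cS_1\subset\hS$.

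For $k\in\hS$, moving $y$ along $x_k$ changes only $\tilde\beta_k$ in \eqref{eq:kkt}. Condition on $\cE$ and the part of $y$ orthogonal to $x_k$. Then $\hat s_kx_k^\top\epsilon=a+|\tilde\beta_k|$ for a fixed $a$, and this variable is a standard normal truncated to $(a,\infty)$. Its density is at most $1+\max(a,0)$, and $\cT$ requires $a\le3\ell/2$. So, for large $p$,
\begin{equation}\label{eq:small}
\Pr(|\tilde\beta_k|\le x,\ \cT\mid\cE)\le2\ell x\qquad(x\ge0).
\end{equation}

With probability tending to one, $\cE$ satisfies $\cS_1\subset\hS$, $|\hS|\le Lp_1$ and $\|\Omega\|\le p_1^{1/3}$. Fix such an $\cE$ and $j\in\cS_1$. Then $u_j=X_{\hS}d$ with $\|d\|_1\le(|\hS|\,\|\Omega\|)^{1/2}\le\sqrt L\,p_1^{2/3}$. Put $\eta=1/(\ell p_1^{3/4})$. Moving $y$ by $\pm\eta u_j$ moves $\tilde\beta_{\hS}$ by $\pm\eta d$. By \eqref{eq:small}, the probability that $\cT$ holds and such a move violates \eqref{eq:kkt} is at most $2\ell\eta\|d\|_1=O(p_1^{-1/12})$. Also, on $\cT$ and for large $p_1$,
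\[
Z:=|u_j^\top y|\ge|\beta_j|/\sqrt{\Omega_{jj}}-\tfrac32\ell\|d\|_1\ge\ell p_1^{5/6}/\phi_0^2 .
\]
When $\cT$ holds and neither move violates \eqref{eq:kkt}, we get
\[
\bar\Phi(A_j)\le\bar\Phi(Z)/\bar\Phi(Z-\eta)\le e^{-\eta(Z-\eta)}\to0 .
\]
Since $B_j\sim\gamma$, it follows that $\Pr(j\in\hS,\ M_j\ge t)\to1$ uniformly in $j\in\cS_1$. Markov's inequality completes the proof. \qed

\medskip
{\noindent\bf Proof of Lemma \ref{lem:id}.}
The function $\int\bar\Phi(t+b)(\nu-\gamma)(db)$ is analytic and vanishes for $t>0$, so it vanishes everywhere. Convolution with a normal law is injective, so $\nu=\gamma$.

Next, $\Psi(t)=\int(a-t)_+(\mu-\gamma)(da)$ is Lipschitz and tends to zero as $t\to\infty$. The hypothesis says that $\int_0^\infty\Psi'(t+b)\phi(b)\,db=0$ for $t>0$. Integration by parts gives $\Psi(t)=\E\Psi(t+U)$, where $U$ has density $be^{-b^2/2}$ on $(0,\infty)$. Iterating with independent copies, $\Psi(t)=\E\Psi(t+U_1+\dots+U_k)\to0$. Thus $\Psi=0$ on $(0,\infty)$ and $\mu=\gamma$. \qed

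\medskip
{\noindent\bf Proof of Theorem \ref{thm:lasso}.}
Let $m=|\hS\cap\cS_0|$ if $\cS_1\subset\hS$, and $m=0$ otherwise. Given $\cE$ with $m\ge1$, the ratio $V^+(t_0)/m\in[0,1]$ has mean $G(t_0)>0$ by (P1) and (P2). It therefore exceeds $G(t_0)/2$ with probability at least $G(t_0)/2$. But $\FDP(t_0)\le q$ forces $V^+(t_0)\le qp_1/(1-q)$. Hence $\Pr(|\hS|\le Lp_1)\to1$ for some constant $L$. From now on we may pass to subsequences.

Suppose that $p_1$ is bounded. For a large fixed $t$, $\Pr\{V^+(t)>0\}\le Lp_1G(t)+o(1)\le1/2$, so $\FDP^\infty(t)=0$. A nonzero $\FDP(t)$ is at least $1/|\hS|$. Thus $G(t)\Pr(m\ge1)\le\Pr\{V^+(t)>0\}\to0$, and $\FDR\to0$.

Suppose that $p_1\to\infty$. By Lemma \ref{lem:signal}, for each $t>0$,
\begin{equation}\label{eq:sig}
R(t)=V^+(t)+p_1-o_p(p_1),\qquad W(t)=o_p(p_1).
\end{equation}
Since $\FDP^\infty(t)$ exists, $V^+(t)/p_1$ converges in probability to a constant $f(t)$.

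Let $\kappa=m/p_1$, let $\mu$ be the empirical law of the null $A_j$, and let $\nu$ be the law of $B_j$ given $(X,y)$. Set $\mu=\nu=\gamma$ if $m=0$. By (P3) and Chebyshev's inequality,
\[
N(t):=p_1^{-1}\#\{j\in\hS\cap\cS_0:M_j\ge t\}=\kappa K_t(\mu,\nu)+o_p(1)\qquad(t\in\mathbb{R}).
\]
By (P1) and (P2), $\E(\mu\mid\kappa,\nu)=\E(\nu\mid\kappa,\mu)=\gamma$. So $(\kappa,\mu,\nu)$ is tight, and converges in law along a subsequence to some $(\kappa_*,\mu_*,\nu_*)$. The two identities can be expressed with bounded continuous test functions, so they pass to the limit. In particular, $\mu_*$ has finite mean almost surely, and $\E(\mu_*\otimes\nu_*)=\gamma\otimes\gamma$. The latter gives no mass to the line $a-b=t$, so $K_t$ is almost surely continuous at $(\mu_*,\nu_*)$.

It follows that $\kappa_*K_t(\mu_*,\nu_*)=f(t)$ almost surely for each $t>0$. Conditioning in turn on $(\kappa_*,\mu_*)$, on $(\kappa_*,\nu_*)$ and on $\kappa_*$ gives
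\[
\kappa_*K_t(\mu_*,\gamma)=\kappa_*K_t(\gamma,\nu_*)=\kappa_*G(t)=f(t).
\]
Thus $\kappa_*$ is constant, and by continuity these equalities hold for all $t>0$ at once. By Lemma \ref{lem:id}, either $\kappa_*=0$ or $\mu_*=\nu_*=\gamma$. In both cases $\kappa\to\kappa_*$ and $N(t)\to\kappa_*G(t)$ in probability for every real $t$. The convergence is uniform, since $N$ is monotone and $G$ is continuous. As $G(-t)=1-G(t)$, both $V^+(t)/p_1$ and $V^-(t)/p_1$ converge uniformly to $\kappa_*G(t)$.

Hence $D=o_p(p_1)$. By \eqref{eq:sig}, $\hFDP(t_0)\to\FDP^\infty(t_0)<q$, so $R\ge p_1/2$ with probability tending to one. Now apply \eqref{eq:D}. \qed

\medskip
{\noindent\bf Verification of Assumption \ref{as:lasso}(b) for Gaussian rows.}
Let $p_1=o(n)$, $\log p=O(\log n)$, and let the population eigenvalues be bounded away from $0$ and $\infty$. For $2\le k\le n/2$, an $n\times k$ standard Gaussian matrix has a singular value below $\eta\sqrt n$ with probability at most $(2e\eta)^{n/2}$ \citep{CD}. Take $\eta=p_1^{-1/8}/(2e^2)$ and $k=Lp_1$, with $L\ge2$ an integer. The union bound over column sets is $p^{Lp_1}e^{-n/2}p_1^{-n/16}$. It tends to zero, as one sees by treating $p_1\le\sqrt n$ and $p_1>\sqrt n$ separately. Centering replaces $n$ by $n-1$. The covariance matrix and the column normalization cost only factors $O_p(1)$. \qed

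\subsection{Examples concerning the hypotheses}

These examples are not used in the proofs. In Examples 1--3, $\sigma=1$, $n=2p$, and the columns are centered with $\|x_j\|^2=n$. With $b_j=u_j^\top z_j/\|(I-P)z_j\|$, regression in the plane of $u_j,v_j$ gives
\[
M_j/\sqrt{\Omega_{jj}}=|u_j^\top y-b_jv_j^\top y|-(1+b_j^2)^{1/2}|v_j^\top y|=|u_j^\top y|-|g_j|+o_p(1).
\]
Here the $g_j=z_j^\top(I-P)y/\|(I-P)y\|$ are i.i.d.\ standard normal and independent of $y$. The error is uniform in $j$, by normal and chi-squared tail bounds.

\medskip
{\noindent\bf Example 1 (the matrix).}
We use a common factor, a failure mechanism studied by \citet{Z}. Let $e_0,\dots,e_{2m}$ be orthonormal. The nulls point along $e_1,\dots,e_m$, so $X_{\cS_0}^\top X_{\cS_0}$ is diagonal. The signals have $\beta_j=n$ and point along $e_{m+1},\dots,e_{2m}$ and $e_0+\sqrt{n-1}\sum_{j=1}^me_j$. For null $j$, $u_j\propto e_j-\sqrt{n-1}\,e_0$ and $\Omega_{jj}=1$. Hence $M_j=|e_0^\top\epsilon|-|g_j|+o_p(1)$ and $G_0=G$.

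Take $q=0.01$. Since $2\bar\Phi(3)<q$, \eqref{eq:feas} holds at $t=3$. On the event $|e_0^\top\epsilon|>2$, apart from a vanishing probability, $\hFDP(1)<q$ and $V^+(1)\ge0.68m$. So $\liminf\FDR\ge2\bar\Phi(2)\cdot0.68/1.68>0.018$.

\medskip
{\noindent\bf Example 2 (continuity of $G_0$).}
Take one signal, with $\beta_j=n$. Let all columns be orthogonal, except for two nulls with correlation $(1-n^{-1/2})^{1/2}$. The null statistics tend to zero uniformly, so $\FDP^\infty=0$ and \eqref{eq:feas} holds. The two exceptional statistics have order $n^{-1/4}$ and dominate the other nulls in size. Their $\rho_{ij}$ tends to $-1$, so both are positive with probability tending to $1/3$, and then both are selected. Hence $\liminf\FDR\ge2/9$ for every $q$.

\medskip
{\noindent\bf Example 3 (true and estimated FDP).}
Take $m$ pairs of nulls and $m$ pairs of signals, with different pairs orthogonal. The correlation within a pair can be chosen to give $\sqrt{\Omega_{jj}}$ any value of at least 1, and then $\rho_{ij}^2\ge1-1/n$. Use the values $Q,\dots,Q^m$ for the signal pairs, $Q^{m+1}$ for one null pair, and 1 for the others. Make the nonzero $\beta_j$ so small that $y$ is within $1/n$ of $N(0,I)$ in total variation. We may then compute as if $\beta=0$. Let $Q\to\infty$ so fast that, with probability tending to one, every $|M_j|/\sqrt{\Omega_{jj}}$ lies in $(Q^{-1/2},Q^{1/2})$. Assumption \ref{as:ols} holds with either matrix, $G_0=G$, and $\FDP^\infty(t)=G(t)/\{G(t)+1/2\}<q$ for large $t$.

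Given $(I-P)y$, the pairs are independent. Each has signs $(+,+)$, and likewise $(-,-)$, with conditional probability $1/3+o_p(1)$, uniformly over pairs. Let $\pi$ be the probability that i.i.d.\ Bernoulli$(0.3)$ trials have at least $l/4$ successes among the first $l$, for every $l$. The associated walk has positive drift, so $\pi>0$. With probability at least $0.3\pi-o(1)$, the top null pair is positive and, for every $l$, at least $l/4$ of the top $l$ signal pairs are negative. A cutoff admitting any further positive statistic then lies below exactly $l\ge1$ whole signal pairs. It counts at least $l/2$ negatives and at most $6l$ positives. So for $q<1/12$ only the two top nulls are selected, and $\liminf\FDR\ge0.3\pi$. This exceeds $q$ when $q$ is small.

\medskip
{\noindent\bf Example 4 (the limit in Theorem \ref{thm:lasso}).}
Let $m$ be a power of 16. Let $H$ consist of $m^{3/4}$ nonconstant columns of the Sylvester--Hadamard matrix of order $m$, divided by $\sqrt m$. Take centered orthonormal vectors $a_{j1},\dots,a_{j4},e_j$ for $j\le m$ and $f_k$ for $k\le m^{3/4}$, and put $a_j=\sum_ia_{ji}$. The signals are the $4m$ columns $a_{ji}$, with coefficients $n$. The nulls are
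\[
x_j=0.3a_j+0.8e_j,\qquad x_k'=a_k/4+\sqrt{3/8}\,\Big(f_k+\sum_jH_{jk}e_j\Big),
\]
together with enough orthogonal columns to make $p=\lceil e^{m^2}\rceil$. Take $n=p^2$, which the growth condition of XZL allows. The design is block triangular, and its singular values are bounded away from $0$ and $\infty$. So Assumption \ref{as:lasso} holds.

The vector $w=\sum_j(a_j-e_j/4)$ has inner product 1 with every $a_{ji}$, $x_j$ and $x_k'$. Put $\zeta_k=f_k^\top\epsilon$. With probability tending to one, the optimality conditions hold for the fit whose residual in the span of these columns is $2\ell w+\sum_{\zeta_k<0}\zeta_kf_k$. This fit selects the signals and every $x_j$, with positive coefficients of order at least $m$. It also selects each $x_k'$ with $\zeta_k>0$, with coefficient $\zeta_k/\sqrt{3/8}$. The inactive constraints have slack at least $1/m$ and change at rate $O_p(\ell/\sqrt n)$ along $v_j$. Hence $B_j=|g_j|+o_p(1)$, with $g_j$ defined using $P_{\hS}$.

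For $x_j$ we have $u_j\propto e_j-\sum_{\zeta_k>0}H_{jk}f_k$. Let $\zeta_{(1)}<\zeta_{(2)}$ be the two smallest positive $\zeta_k$. They are $O_p(m^{-3/4})$, and their ratio is asymptotically uniform on $(0,1)$. Along each such $u_j$, one truncation point is at distance $d\zeta_{(1)}$ and the other is at least $d\zeta_{(2)}$ away, where $d\le\sqrt{2m}$. Since $\sum_j(u_j^\top y)^2=O_p(m)$, all but $o_p(m)$ of these $j$ have $|u_j^\top y|\le m^{1/8}$. For them the normal density is asymptotically constant over these distances, so $\bar\Phi(A_j)\le\{1+o_p(1)\}\zeta_{(1)}/\zeta_{(2)}$.

Take $q=10^{-4}>2\bar\Phi(4.5)$. By Lemma \ref{lem:signal}, \eqref{eq:sig} holds, and so \eqref{eq:feas} holds at $t=4.5$. The ratio $\E V^+(t)/\E R(t)$ tends to $G(t)/\{G(t)+4\}$, which is also below $q$ there. Yet on the event $\zeta_{(1)}/\zeta_{(2)}<\bar\Phi(3)$, apart from a vanishing probability, $\hFDP(1.5)<q$ and $V^+(1.5)\ge0.86m$. Therefore $\liminf\FDR\ge\bar\Phi(3)\cdot0.86/4.86>2q$.

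\end{document}
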